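\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\textbf{A short proof that symmetry delays rendezvous\\ on the complete graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players with no common numbering of $n$ locations each visit one location per round, and wish to meet as soon as possible. If they may use different strategies, the least possible expected waiting time is $\frac{n+1}{2}$. Bonamy, Pilipczuk and Sereni proved that if they must follow the same strategy, with independent randomness, then for every $n\geq 2$ the expected waiting time is at least $\frac{n+1}{2}+\varepsilon n$, where $\varepsilon=2^{-36}$.

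We give a short, self-contained proof of this theorem with $\varepsilon=\frac{1}{32}$. It consists of one swap in a random permutation, a union bound and a linear recurrence. It shows that, for $0\leq k\leq n$, symmetric players fail to meet in the first $k$ rounds with probability at least the average of $1-\frac{k}{n}$ and $(1-\frac1n)^k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In rendezvous search, two players who cannot communicate try to find each other. One of the oldest questions in the area is the \emph{telephone problem}, posed by Alpern in 1976; see his survey~\cite{Alpern02}. There are $n$ indistinguishable locations, each player visits one of them in every round, and the aim is to minimise the expected number of rounds until both pick the same one. As any location can be reached from any other in one round, this is also called rendezvous on the complete graph.

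The \emph{asymmetric} case, in which the players may take different roles, was settled by Anderson and Weber~\cite{AW90}. The optimum is $\frac{n+1}{2}$. It is attained by \emph{wait-for-mommy}, where one player stands still and the other tours all the locations.

In the \emph{symmetric} case, both players run the same randomised strategy independently. Anderson and Weber suggested cutting time into blocks and letting each player toss a biased coin, once per block, to choose between standing still and touring. For large $n$ this gives an expected waiting time of about $0.829n$. Their strategy is optimal for $n=2$~\cite{AW90} and $n=3$~\cite{Weber12}. It is not optimal for any $n\geq 4$~\cite{Weber09,CFK1}, and recent preprints show that it is not asymptotically optimal either~\cite{CFK2,Du26}.

Turning to lower bounds, Bonamy, Pilipczuk and Sereni~\cite{BPS20} proved that symmetric players need at least $\frac{n+1}{2}+2^{-36}n$ rounds in expectation, for every $n\geq 2$. They sort the deterministic strategies into passive and active ones. For two of the same kind, they find many disjoint pairs of edges in an auxiliary bipartite graph and deduce a lower bound on the variance of the number of meetings. A fourth moment estimate and the Paley--Zygmund inequality then show that there is often no meeting at all. A journal version, joint with Weber, appeared as~\cite{BPSW23}.\footnote{Our description follows~\cite{BPS20}. As we recall it, \cite{BPSW23} also gives a second proof of one of the lemmas, using a theorem of Ahlswede and Katona, which yields the constant $1/3600$ for $n\geq 16$.}

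Stronger bounds are known as $n\to\infty$. Dani, Hayes, Moore and Russell~\cite{DHMR16} had earlier obtained $0.638n-o(n)$, by separating frequently from rarely visited locations and estimating a permanent. They also determined, up to $o(1)$, the best probability of meeting within $k\leq n$ rounds. Du~\cite{Du26} builds on their estimate to give a computer-assisted bound of $0.811n-o(n)$.

\paragraph*{Our contribution.}
We reprove the theorem of Bonamy, Pilipczuk and Sereni, for all $n\geq 2$ and with $2^{-36}$ replaced by $\frac1{32}$; see Theorem~\ref{thm:main}. The proof does not classify strategies or locations, needs no variance or higher moments, and treats all $n$ alike. It relies on no earlier result about rendezvous. For large $n$, our bound is weaker than those of~\cite{DHMR16,Du26}.

Here is the idea. To bound the probability that the first meeting happens in round $k$, we force a meeting in that round by swapping two values of the permutation that relates the players' numberings. The swap can destroy a meeting in an earlier round $i$ only if exactly one of the players is at the same location in rounds $i$ and $k$. For symmetric players this has probability $2p(1-p)\leq\frac12$, where $p$ is the probability that a given player does so. A union bound over $i$ gives a recurrence for the probability of not having met, and solving it proves the theorem.

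Two ingredients are borrowed. Conditioning a random permutation by means of a swap is a standard device, familiar from the Stein--Chen method~\cite{BHJ92} and from the switching argument of Erd\H{o}s and Spencer~\cite{ES91}. Exploiting symmetry through the inequality $2p(1-p)\leq\frac12$ is common to~\cite{BPS20}, where it is applied to the kind of a whole strategy, and to~\cite{DHMR16}, where it is applied to the kind of a single step. We apply it to a pair of rounds, which is what the swap calls for.

\section{The model and the problem}\label{sec:model}

We use the model and terminology of~\cite{BPS20}. Write $[n]=\{1,\ldots,n\}$. Each of the players $A$ and $B$ numbers the locations by $[n]$ in her own way. A \emph{tactic} is a sequence in $[n]^n$, listing the locations that a player plans to visit in rounds $1,\ldots,n$. A \emph{strategy} is a probability distribution on tactics. Planning ahead loses nothing, since all that a player learns during the game is that it has not yet ended.

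The symmetric game with strategy $\sigma$ involves three independent random objects:
\begin{itemize}
\item the tactic $a=(a_1,\ldots,a_n)$ of $A$, drawn from $\sigma$;
\item the tactic $b=(b_1,\ldots,b_n)$ of $B$, also drawn from $\sigma$;
\item the \emph{binding} $\pi$, a uniformly random permutation of $[n]$ that translates the numbering of $A$ into that of $B$.
\end{itemize}
The players \emph{meet in round $i$} if $\pi(a_i)=b_i$, whether or not they have met before. Given the tactics, this event has probability $\frac1n$. The \emph{waiting time} is
\[
T=\min\bigl(\{i\in[n] : \pi(a_i)=b_i\}\cup\{n+1\}\bigr).
\]
Thus the game is cut off after $n$ rounds. Playing on cannot shorten the wait, so lower bounds on $\Exp T$ also hold for the unlimited game. We prove the following.

\begin{theorem}\label{thm:main}
Let $n\geq 2$ and let $\sigma$ be any strategy. In the symmetric game with strategy $\sigma$,
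\begin{equation}\label{eq:tail}
\Pb(T>k)\geq \frac12\left(1-\frac kn\right)+\frac12\left(1-\frac1n\right)^k\qquad\text{for all }k\in\{0,1,\ldots,n\},
\end{equation}
and
\[
\Exp T\geq \frac{n+1}{2}+\frac{n-1}{16}\geq \frac{n+1}{2}+\frac{n}{32}.
\]
\end{theorem}

The probability of no meeting in the first $k$ rounds is $1-\frac kn$ for wait-for-mommy, and $(1-\frac1n)^k$ when the players pick a fresh uniformly random location in each round. So~\eqref{eq:tail} says that symmetric players get at most halfway from random search to the asymmetric optimum.

\section{Proof of Theorem~\ref{thm:main}}

Throughout this section, $n\geq 2$ and $\sigma$ are fixed.

\subsection{A bound for each round gives high expected waiting time}

Everything rests on one inequality.

\begin{lemma}\label{lem:round}
For every $k\in[n]$, we have
\[
n\cdot\Pb(T=k)\leq \Pb(T\geq k)+\frac{k-1}{2n}.
\]
\end{lemma}

We first deduce the theorem.

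\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:round}]
Let $q_k=\Pb(T>k)$. Since $\Pb(T\geq k)=q_{k-1}$ and $\Pb(T=k)=q_{k-1}-q_k$, the lemma reads
\[
q_k\geq\left(1-\frac1n\right)q_{k-1}-\frac{k-1}{2n^2}.
\]
The right-hand side of~\eqref{eq:tail} satisfies this recurrence with equality, because
\[
\left(1-\frac1n\right)\left(1-\frac{k-1}{n}\right)-\frac{k-1}{n^2}=1-\frac kn.
\]
Both sides of~\eqref{eq:tail} equal $1$ for $k=0$, so~\eqref{eq:tail} follows by induction. Summing over $k$ and using $(1-\frac1n)^n\leq \frac1e\leq\frac38$, we get
\[
\Exp T=\sum_{k=0}^n q_k\geq\frac{n+1}{4}+\frac n2-\frac{n-1}{2}\left(1-\frac1n\right)^n\geq\frac{n+1}{2}+\frac{n-1}{16}.
\]
Finally, $n-1\geq\frac n2$ as $n\geq 2$.
\end{proof}

\subsection{One swap forces a rendezvous}

Fix $k\in[n]$. Let $\pi'$ be obtained from $\pi$ by swapping the values $\pi(a_k)$ and $b_k$, with $\pi'=\pi$ if these values coincide. Then $\pi'(a_k)=b_k$. Let $T'$ be the waiting time for the same tactics under the binding $\pi'$.

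\begin{assertion}\label{as:law}
We have $\Pb(T'=k)=n\cdot\Pb(T=k)$.
\end{assertion}
\begin{proof}
Fix the tactics. Each permutation $\rho$ with $\rho(a_k)=b_k$ arises as $\pi'$ from exactly $n$ permutations $\pi$: choose $c\in[n]$ and swap the values $b_k$ and $c$ in $\rho$. Every binding with waiting time $k$ is such a $\rho$. Hence there are exactly $n$ times as many $\pi$ with $T'=k$ as with $T=k$. Now average over the tactics.
\end{proof}

Next we identify the meetings that the swap can destroy.

\begin{definition}
A round $i<k$ is \emph{discordant} if exactly one of the equalities $a_i=a_k$ and $b_i=b_k$ holds.
\end{definition}

\begin{assertion}\label{as:destroy}
If the players meet in round $i<k$ under $\pi$ but not under $\pi'$, then $i$ is discordant.
\end{assertion}
\begin{proof}
The swap changes the value $\pi(a_i)=b_i$. So the two swapped values $\pi(a_k)$ and $b_k$ are distinct, and $b_i$ equals exactly one of them. As $b_i=\pi(a_i)$ and $\pi$ is injective, $b_i=\pi(a_k)$ is equivalent to $a_i=a_k$.
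\end{proof}

\subsection{Completing the proof}

It remains to use the symmetry of the players.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $i<k$, let $E_i$ be the event that $i$ is discordant and $\pi(a_i)=b_i$. The events $\{a_i=a_k\}$ and $\{b_i=b_k\}$ are independent and have the same probability $p_i$, so $i$ is discordant with probability $2p_i(1-p_i)\leq\frac12$. Being discordant depends only on the tactics, and given the tactics, $\pi(a_i)=b_i$ has probability $\frac1n$. Therefore $\Pb(E_i)\leq\frac1{2n}$.

Suppose that $T'=k$ and $T=i<k$. Then the players meet in round $i$ under $\pi$ but not under $\pi'$, so $E_i$ occurs by Assertion~\ref{as:destroy}. Thus $T'=k$ implies that $T\geq k$ or that one of $E_1,\ldots,E_{k-1}$ occurs. By Assertion~\ref{as:law} and the union bound,
\[
n\cdot\Pb(T=k)=\Pb(T'=k)\leq\Pb(T\geq k)+\sum_{i=1}^{k-1}\Pb(E_i)\leq\Pb(T\geq k)+\frac{k-1}{2n}.\qedhere
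\]
\end{proof}

\end{document}
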